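\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Outliers and the Curse of Dimensionality: Minimax Rates for Compositional Location Functions of Contaminated Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent\textit{Abstract:}
Deep networks estimate compositions of H\"older functions at rates that involve only an intrinsic dimension. We determine how much of this advantage survives outliers. Each of $n$ random fields on $[0,1]^d$ is observed at $N$ points, and an adversary replaces a fraction $\eps$ of the fields and a fraction $\eta$ of the single measurements. The target is a compositional location function defined by a convex Lipschitz loss. The errors satisfy a curvature condition but need not have any moments. For independent design points with a density bounded above and away from zero, the minimax squared $L_2$ risk is, up to constant factors,
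\[
n^{-1}+(nN)^{-\theta/(\theta+1)}+\eps^2+(\eta+\eps/N)^{(\kappa+2)/(\kappa+1)} .
\]
We also find the minimax rate on a common regular grid. Here $\theta$ is the familiar compositional index. The new index $\kappa$ is explicit, and it counts all the input variables that reach a layer. For generalized additive models of smoothness $\beta\ge1$ it equals $d/\beta$, exactly as for an unstructured function of $d$ variables. The main tool is a sharp interpolation inequality, free of logarithmic factors, for differences of compositions of any depth and smoothness. The rates are attained by an exhaustive search over a finite set of ReLU networks, which uses the function class but neither $\eps$ nor $\eta$.

\vspace{9pt}\noindent\textit{Key words and phrases:}
Adversarial contamination; Functional data analysis; Interpolation inequality; M-estimators; Minimax rate of convergence; ReLU networks.
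\end{quotation}

\section{Introduction}

We study how accurately the location function $f_0$ of a random field on $[0,1]^d$ can be estimated when part of the sample is wrong. The data consist of $n$ subjects, each measured at $N$ points. In imaging and spatial applications a whole subject may be atypical, or some of its measurements may be damaged. These are called casewise and cellwise outliers \cite{AVYZ}, and we allow both.

For uncontaminated data the problem is well understood. Cai and Yuan \cite{CY} found the minimax rates for a smooth mean curve under common and independent designs. Spline M-estimators reach such rates under heavy-tailed errors, on an interval \cite{KVA} and on multi-dimensional domains \cite{KNC}. These rates deteriorate with $d$. If $f_0$ is a composition of functions of few variables, deep neural networks avoid the deterioration, both in regression \cite{BK,SH} and for repeated measurements under an independent design \cite{YYZ,Li}. Wang and Cao \cite{WC} brought the two lines together by fitting sparse ReLU networks with Huber and quantile losses. Their aim was an estimator that resists outliers and is free of the curse of dimensionality. Their theorem concerns the uncontaminated model, and resistance to outlying stripes and squares is examined by simulation. This leaves open whether the two aims are compatible.

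The theory of contaminated regression does not settle the question. If responses on a grid are contaminated at random with probability $\eta$, the squared $L_2$ risk over a H\"older ball increases by $\eta^2$ \cite{Du}. The closest result to ours is due to Zhao and Wan \cite{ZW}. For Lipschitz functions and independent observations, they show that an adversary who chooses the contaminated points causes the larger error $\eta^{(d+2)/(d+1)}$, up to logarithms. For star-shaped classes, Li and Neykov \cite{LN} obtain the term $\eta$ for the conditional mean under finite-variance noise, and $\eta^2$ up to logarithms when the noise and the increments of the class are sub-Gaussian. The exponents found below lie strictly between these two. Contamination of whole groups of observations was studied for discrete distributions in \cite{QV}. We know of no earlier minimax rate for compositional classes under adversarial contamination, even when $N=1$.

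Our contribution has three parts. First, we find the minimax risk up to constant factors, for all $n$, $N$, $\eps$ and $\eta$, over the compositional classes of \cite{SH,WC} with any depth and any smoothness indices. We assume a convex Lipschitz loss whose expectation has quadratic curvature, and we treat independent designs with a density bounded above and away from zero, as well as regular grids. The cost of noise depends on the number of arguments of each layer. The cost of outliers depends on the number of input variables that reach it, which can be all $d$ of them. So the two aims of \cite{WC} are compatible for additive models under an independent design, and are incompatible as soon as an unknown link of the same smoothness is added.

Second, under an independent design we identify a sparse-to-dense transition for robustness. A corrupted subject, whose $N$ locations and responses are all chosen by the adversary, costs as much as one corrupted measurement, apart from a dimension-free term $\eps^2$. We also show that an estimator cannot adapt to the structure on clean data and remain optimally robust.

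Third, we prove that any two functions in a compositional class satisfy
\begin{equation}\label{eq:intro}
\|f-g\|_\infty\le C\|f-g\|_p^{p/(p+\kappa)},\qquad 1\le p<\infty,
\end{equation}
and that the exponent is the best possible. For a H\"older ball this is a classical Gagliardo--Nirenberg inequality. For compositions the difficulty is that $f-g$ may concentrate on very anisotropic sets, through cancellation in any layer. That compositions can be harder to estimate in the supremum norm than in $L_2$ was discovered, for two layers and away from the boundary, by Juditsky, Lepski and Tsybakov \cite{JLT}.

Section \ref{sec:model} sets out the contamination model and the estimators. Section \ref{sec:main} gives the definitions, assumptions and theorems, and Section \ref{sec:disc} discusses their limits. All proofs are in the Appendix.

\section{The model and the robust network estimators}\label{sec:model}

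\subsection{FDA model with contamination}

The clean data are
\begin{equation}\label{eq:model}
Y_{ij}=f_0(\X_{ij})+e(\X_{ij},Z_i,V_{ij}),\qquad i=1,\dots,n,\quad j=1,\dots,N .
\end{equation}
Here $e$ is an unknown measurable function, the subject effects $Z_i$ are i.i.d.\ in an arbitrary measurable space, and the $V_{ij}$ are i.i.d. The $Z_i$, the $V_{ij}$ and the design are mutually independent. This covers the usual model in which $e$ is the sum of a random field and a measurement error. Write $e(\x)=e(\x,Z_1,V_{11})$. We fix $c_0\in(0,1]$ and consider two designs.
\begin{description}
\item[(I)] \emph{Independent design.} The $\X_{ij}$ are i.i.d.\ with an unknown law $\mu$, whose density on $[0,1]^d$ lies in $[c_0,1/c_0]$.
\item[(G)] \emph{Common grid.} $N=m^d$, and the points $\X_{ij}=\X_j$ run through $\{1/m,2/m,\dots,1\}^d$. Now $\mu$ denotes the uniform law on the grid.
\end{description}

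Let $\eps,\eta\in[0,1]$. An adversary, who knows the model and the clean data and may randomize, replaces all pairs $(\X_{ij},Y_{ij})$ of at most $\eps n$ subjects, and at most $\eta nN$ further pairs, by arbitrary points of $[0,1]^d\times\mathbb R$. Under (G) the locations are known, and only responses are replaced. We observe the resulting pairs $(\widetilde\X_{ij},\widetilde Y_{ij})$.

\subsection{Robust deep neural network estimators}

Let $\rho$ be a convex Lipschitz loss, such as Huber's loss or a quantile loss. Let $\F_\zeta$ be a finite set of ReLU networks that approximates the function class with accuracy $\zeta$; it is specified in Section \ref{sec:def}. The loss of $f$ on subject $i$ is
\[
L_i(f)=\frac1N\sum_{j=1}^N\rho\big(\widetilde Y_{ij}-f(\widetilde\X_{ij})\big).
\]
On the grid we minimize the pooled criterion of \cite{WC} over this restricted set:
\begin{equation}\label{eq:fG}
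\widehat f_G\in\arg\min_{f\in\F_\zeta}\ \frac1n\sum_{i=1}^nL_i(f).
\end{equation}

Under (I), a corrupted subject can put all of its $N$ points where two candidates differ most. We therefore cap the influence of each subject on each comparison. For constants $B,\kappa>0$ put
\[
a(f,g)=\|f-g\|_2+\zeta,\qquad \tau(f,g)=B^2\Big\{a(f,g)+\frac{a(f,g)^{2/(\kappa+2)}}{N}\Big\},
\]
where $\|\cdot\|_p$ is the Lebesgue $L_p$ norm on $[0,1]^d$. With $[y]_\tau=\max\{-\tau,\min(y,\tau)\}$, define
\begin{equation}\label{eq:fI}
\Gamma(f,g)=\frac1n\sum_{i=1}^n\big[L_i(f)-L_i(g)\big]_{\tau(f,g)},\qquad
\widehat f_I\in\arg\min_{f\in\F_\zeta}\max_{g\in\F_\zeta}\Gamma(f,g).
\end{equation}
Ties are broken by a fixed ordering. Min--max estimators built from robust comparisons of losses are well known \cite{AC,LL}. The point here is the choice of $\tau$.

\section{Theoretical properties of the estimators}\label{sec:main}

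\subsection{Definitions and notations}\label{sec:def}

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta>0$. The H\"older ball $\mathcal C_t^\beta(K)$ consists of the functions $g$ on $[0,1]^t$ with
\[
\sum_{|\alpha|<\beta}\|\partial^\alpha g\|_\infty+\sum_{|\alpha|=\lfloor\beta\rfloor}\sup_{y\ne z}\frac{|\partial^\alpha g(y)-\partial^\alpha g(z)|}{|y-z|_\infty^{\beta-\lfloor\beta\rfloor}}\le K .
\]
The class $\G=\G(q,\mathbf d,\mathbf t,\bm\beta,K)$ consists of all compositions
\[
f=g_q\circ\cdots\circ g_0,\qquad g_\ell:[0,1]^{d_\ell}\to[0,1]^{d_{\ell+1}},\qquad d_0=d,\quad d_{q+1}=1,
\]
in which every component of $g_\ell$ reads $t_\ell$ of the $d_\ell$ coordinates and, as a function of those, lies in $\mathcal C_{t_\ell}^{\beta_\ell}(K)$. The choice of these coordinates, which we call the wiring, is unknown. This is the class of \cite{SH,WC} with all intervals normalized to $[0,1]$. The classical indices are
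\[
\beta_\ell^*=\beta_\ell\prod_{k>\ell}(\beta_k\wedge1),\qquad \theta=\min_{0\le\ell\le q}\frac{2\beta_\ell^*}{t_\ell},\qquad \beta_\circ=\min_{0\le\ell\le q}\beta_\ell^* .
\]

Let $D_\ell$ be the largest number of input variables that can be connected to one component of $g_\ell$ by some wiring. Since $k$ components of layer $\ell'$ can read $\min(d_{\ell'},kt_{\ell'})$ coordinates,
\[
D_\ell=\min\{d_0,\ t_0d_1,\ t_0t_1d_2,\ \dots,\ t_0\cdots t_{\ell-1}d_\ell,\ t_0\cdots t_\ell\}.
\]
The index that governs contamination is
\begin{equation}\label{eq:kappa}
\kappa=\max_{0\le\ell\le q}\frac{D_\ell}{\gamma_\ell\beta_\ell},\qquad\text{where}\quad \gamma_\ell=\prod_{k<\ell}(\beta_k\wedge1).
\end{equation}

Constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. They depend only on the parameters of $\G$ (including $d$) and, where these occur, on $c_0$, $B$ and $p$. They never depend on $n,N,\eps,\eta$ or $\zeta$.

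For $\zeta\in(0,1]$, let $\F_\zeta$ be a set of $[0,1]$-valued ReLU networks such that
\begin{equation}\label{eq:net}
\sup_{f\in\G}\min_{g\in\F_\zeta}\|f-g\|_\infty\le\zeta,\qquad
\max_{g\in\F_\zeta}\inf_{f\in\G}\|f-g\|_\infty\le\zeta,\qquad
\log|\F_\zeta|\le C\zeta^{-2/\theta}.
\end{equation}
Such sets exist by Lemma \ref{lem:net}. The second condition rules out networks with spikes that no member of $\G$ can have.

\subsection{Assumptions}

\begin{description}
\item[(A1)] $f_0\in\G$, where $t_\ell\le\min(d_0,\dots,d_\ell)$ for all $\ell$ and $K$ is large enough in terms of $\mathbf t$ and $\bm\beta$.
\item[(A2)] $\rho$ is convex and $1$-Lipschitz, and its right derivative $\psi$ takes both signs.
\item[(A3)] $c_0u^2\le u\,\E\psi(e(\x)+u)\le u^2/c_0$ for all $\x\in[0,1]^d$ and $|u|\le1$, where $c_0$ is small enough in terms of $\rho$.
\end{description}

Assumption (A3) says that $f_0$ is the location defined by $\rho$ and that it is well separated. For a quantile loss it holds when the corresponding quantile of $e(\x)$ is zero and the densities of $e(\x)$ are uniformly bounded above and away from zero on $[-1,1]$. No moments of the errors and no smoothness of the random fields are needed.

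The restrictions on $t_\ell$, $K$ and $c_0$ are used only for lower bounds. For standard normal $\xi$, the map $v\mapsto\E\psi(\xi+v)$ has a continuous positive derivative and a zero $v_0$. We take $c_0$ so small that errors with marginal law $N(v_0,1)$ satisfy (A3).

\subsection{Minimax rates of convergence}

Let
\[
\mathcal R=\inf_{\widetilde f}\ \sup\ \E\|\widetilde f-f_0\|_2^2 .
\]
The supremum is over all models \eqref{eq:model} of the given design type that satisfy (A1) and (A3), and over all adversaries with budgets $(\eps,\eta)$. The infimum is over all estimators, including those that know $\eps$ and $\eta$.

\begin{theorem}\label{thm:I}
Under (A1)--(A3) and design (I), for all $n,N\ge1$ and $\eps,\eta\in[0,1]$,
\[
\mathcal R\asymp\frac1n+(nN)^{-\frac{\theta}{\theta+1}}+\eps^2+\Big(\eta+\frac\eps N\Big)^{\frac{\kappa+2}{\kappa+1}} .
\]
The rate is attained by $\widehat f_I$ with $\kappa$ from \eqref{eq:kappa}, $\zeta^2=(nN)^{-\theta/(\theta+1)}$ and any sufficiently large constant $B$.
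\end{theorem}

\begin{theorem}\label{thm:G}
Under (A1)--(A3) and design (G), for all $n,m\ge1$ and $\eps,\eta\in[0,1]$,
\[
\mathcal R\asymp\frac1n+N^{-2\beta_\circ/d}+\eps^2+\eta^{\frac{\kappa+2}{\kappa+1}} .
\]
The rate is attained by $\widehat f_G$ with $\zeta^2=1/n$.
\end{theorem}

Both theorems rest on the following analytic result.

\begin{theorem}\label{thm:ineq}
Let $1\le p<\infty$. For all $f,g\in\G$,
\[
\|f-g\|_\infty\le C\|f-g\|_p^{p/(p+\kappa)} .
\]
If $K$ is large enough, then $0\in\G$, and for every $H\in(0,1]$ there is $f_H\in\G$ with $\|f_H\|_\infty=H$ and $\|f_H\|_p^p\asymp H^{p+\kappa}$. Hence the inequality is sharp.
\end{theorem}

The table compares three classes with $\beta\ge1$. The first contains the additive models $d^{-1}\sum_if_i(x_i)$. The second contains the generalized additive models $h(d^{-1}\sum_if_i(x_i))$, which are the motivating example of \cite{WC}. In both, $d_1=d$.

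\begin{center}
\begin{tabular}{lccccc}
\hline\hline
class & $\mathbf t$ & $\bm\beta$ & $\theta$ & $\kappa$ & cellwise term\\ \hline
additive & $(1,d)$ & $(\beta,d\beta)$ & $2\beta$ & $1/\beta$ & $\eta^{(2\beta+1)/(\beta+1)}$\\
generalized additive & $(1,d,1)$ & $(\beta,d\beta,\beta)$ & $2\beta$ & $d/\beta$ & $\eta^{(2\beta+d)/(\beta+d)}$\\
H\"older ball & $(d)$ & $(\beta)$ & $2\beta/d$ & $d/\beta$ & $\eta^{(2\beta+d)/(\beta+d)}$\\
\hline\hline
\end{tabular}
\end{center}

Under (I), the generalized additive class is one-dimensional for noise and $d$-dimensional for outliers. Under (G), its whole minimax rate equals that of the $d$-variate H\"older ball.

Theorem \ref{thm:I} also contains a phase transition. Casewise contamination costs $(\eps/N)^{(\kappa+2)/(\kappa+1)}$ when $N\le\eps^{-\kappa/(\kappa+2)}$, and $\eps^2$ for larger $N$. In particular, $N\ge1/\eps$ points per subject remove the dimension from the casewise term. No amount of sampling removes it from the cellwise term. The case $N=1$ gives the minimax rate for the regression model of \cite{SH} under adversarial contamination.

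One attraction of deep networks is that they find the structure by themselves. This has a price.

\begin{proposition}\label{prop:adapt}
Assume (A1), design (I) with uniform $\mu$, and i.i.d.\ $N(v_0,1)$ errors. There is an adversary with budgets $(\eps,\eta)$, altering responses only, such that every estimator $\widetilde f$ satisfies
\[
\E^{\rm corrupted}_{f_0=0}\|\widetilde f\|_2^2+\sup_{f_0\in\G}\E^{\rm clean}_{f_0}\|\widetilde f-f_0\|_2^2\ \ge\ c\Big(\eta+\frac\eps N\Big)^{\frac{\kappa+2}{\kappa+1}} .
\]
\end{proposition}

Suppose that a sequence of estimators is uniformly consistent in mean square, on clean data, over the generalized additive class. For fixed $\eta$, its limiting risk under contamination is then at least $c\eta^{(2\beta+d)/(\beta+d)}$, even when $f_0=0$. For $d\ge2$ it cannot be rate optimal over the additive class for all $\eta$.

\section{Discussion}\label{sec:disc}

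A compositional class has two indices. The index $\theta$ measures how many functions the class contains, and it governs the cost of noise. The index $\kappa$ measures how sharply the difference of two members can concentrate, and it governs the cost of outliers. The least favorable cellwise contamination is confined to a small box, like the square outliers simulated in \cite{WC}.

Our spikes $f_H$ sit at the boundary of the cube, but the dependence on $D_\ell$ is not a boundary effect. If the maximum in \eqref{eq:kappa} is attained at $\ell=0$, an ordinary bump can be placed anywhere. Otherwise, change the first-layer components in Section \ref{sec:spike} to averages of $|x_i-x_i^0|^{\beta_0}$ if $\beta_0\le1$, and of $(x_i-x_i^0)^2$ if $\beta_0>1$. The same computation gives spikes at any point $\x^0$, with exponent $\kappa$ in the first case and $\kappa/2$ in the second. We do not determine the exact rate for a loss restricted to the interior.

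The estimators need the parameters of $\G$ and search over exponentially many networks. They show what is statistically possible, and we make no claim about networks trained by gradient methods.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:ineq}}

Put $s=1/\kappa$. We first show that members of $\G$ have dominating mixed smoothness $s$, in the sense familiar from hyperbolic cross approximation \cite{DTU}. This alone gives \eqref{eq:intro} with a logarithmic loss, because there are many dyadic boxes of a given volume. We then show that a composition has nearly finite rank across any large gap between the side lengths of a box. The standard fact that a triangular matrix with nonzero diagonal has full rank then implies that few boxes contribute.

\subsection{Norms on a box}

Fix $0<r_1\le\dots\le r_d\le r_{d+1}=1$. Let $Q=\prod_{i\le d}[0,r_i]$, let $\|\cdot\|_Q$ be the supremum norm on $Q$, and write $[k]=\{1,\dots,k\}$. For $k\in[d+1]$, an integer $\nu\ge0$ and a continuous function $w$ on $Q$, define
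\[
|w|_{k,\nu}=\inf\sum_{T\subset[k-1]}\|w_T\|_Q\prod_{i\in T}\Big(\frac{r_k}{r_i}\Big)^s .
\]
The infimum is over all decompositions $w=\sum_Tw_T$ into continuous functions such that, for each $i\in[k-1]\setminus T$, the function $w_T$ is a polynomial of degree at most $\nu$ in $x_i$ when the other variables are fixed. This is a norm, and it does not increase with $\nu$. Let $\operatorname{osc}_iw$ be the largest change of $w$ on $Q$ when only $x_i$ varies. Let $c_1>0$ be the minimum of $s$ and of all positive numbers of the form $\gamma_\ell-js$, with $0\le\ell\le q$ and $j\in\{0,1,\dots\}$.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(i)] $|ww'|_{k,\nu+\nu'}\le|w|_{k,\nu}|w'|_{k,\nu'}$. Setting some variables to zero does not increase $|w|_{k,\nu}$.
\item[(ii)] Let $S\subset[d]$. If $w$ depends only on $(x_i)_{i\in S}$, and a continuous function $b$ depends only on $(x_i)_{i\in S,\,i\ge k}$, then
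\[
|bw|_{d+1,\nu}\le\|b\|_Q\,|w|_{k,\nu}\prod_{i\in S}(r_i\vee r_k)^{-s}.
\]
\item[(iii)] Let $\gamma\in\{\gamma_0,\dots,\gamma_q\}$ and $0<h\le r_k$. If $\|w\|_Q\le Ah^\gamma$ and $\operatorname{osc}_iw\le Ar_i^\gamma$ for all $i<k$, then
\[
|w|_{k,\nu}\le C_\nu\,r_k^\gamma\big\{|w|_{d+1,\nu}+A(h/r_k)^{c_1}\big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assign $w_Tw'_{T'}$ to the set $T\cup T'$, and use $r_k/r_i\ge1$ for $i<k$. For the second claim, set the variables to zero in each $w_T$.

(ii) Given a decomposition of $w$, set $x_i=0$ for $i\notin S$ in each $w_T$. The sum is still $w$. Now $bw_T$ is a polynomial of degree at most $\nu$ in each variable outside $T'=(T\cap S)\cup\{i\in S:i\ge k\}$, and
\[
\prod_{i\in T'}r_i^{-s}\le\prod_{i\in T}(r_k/r_i)^s\prod_{i\in S}(r_i\vee r_k)^{-s}.
\]

(iii) Let $\Pi_i$ be Lagrange interpolation of degree $\nu$ in $x_i$ at equally spaced points of $[0,r_i]$. These operators commute, and their norms depend only on $\nu$. Use the decomposition
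\[
w_T=\prod_{i\in T}(1-\Pi_i)\prod_{i\in[k-1]\setminus T}\Pi_i\,w .
\]
In any decomposition admissible for $|w|_{d+1,\nu}$, the operator $\prod_{i\in T}(1-\Pi_i)$ annihilates the terms whose index set does not contain $T$. Hence $\|w_T\|_Q\le C_\nu|w|_{d+1,\nu}\prod_{i\in T}r_i^s$. If $s|T|\ge\gamma$, the contribution of $T$ is therefore at most $C_\nu|w|_{d+1,\nu}r_k^{s|T|}\le C_\nu|w|_{d+1,\nu}r_k^\gamma$.

If $s|T|<\gamma$, let $y=\min(\{h\}\cup\{r_i:i\in T\})/r_k\le1$. Since $1-\Pi_i$ annihilates functions that do not depend on $x_i$, the hypotheses give $\|w_T\|_Q\le C_\nu A(r_ky)^\gamma$. The weight of $T$ is at most $y^{-s|T|}$. So the contribution is at most $C_\nu Ar_k^\gamma y^{\gamma-s|T|}\le C_\nu Ar_k^\gamma(h/r_k)^{c_1}$.
\end{proof}

Below we take a bounded number of products, so all degrees $\nu$ are bounded in terms of the parameters of $\G$. We write $|w|_k\le A$ if $|w|_{k,\nu}\le A$ for such a degree. For a vector, the norm is the maximum over its components.

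\subsection{Mixed smoothness and approximate finite rank}

Fix $f\in\G$ together with a representation. The \emph{nodes} of level $-1$ are the coordinates $x_i$, and $S(x_i)=\{i\}$. A node of level $\ell\ge0$ is a function $u=g(U)$ of $\x$, where $g$ is a component of $g_\ell$ and $U$ is the vector of the $t_\ell$ nodes of level $\ell-1$ that $g$ reads. Let $S(u)$ be the union of their sets $S$. Then $U$ depends only on $(x_i)_{i\in S(u)}$, and by induction it is $\gamma_\ell$-H\"older with constant $C$. By \eqref{eq:kappa},
\begin{equation}\label{eq:budget}
\gamma_\ell\beta_\ell\ge sD_\ell\ge s|S(u)| .
\end{equation}

For a nonempty proper subset $I\subset[d]$, define a function $u^I$ recursively. If $u$ is a coordinate or $S(u)\subset I$, put $u^I=u$. Otherwise let $u^I(\x)$ be the Taylor polynomial of $g$ of degree $\lfloor\beta_\ell\rfloor$ at the point $U(\mathbf 0_I,\x_{I^c})$, evaluated at $U^I(\x)$. In this case $u^I$ is a polynomial in $U^I$ whose coefficients are bounded continuous functions of $\x_{I^c}$. Induction on the level gives the following facts for a node $u$ of level $\ell$.
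\begin{itemize}
\item $u^I$ is a sum of at most $C$ products of a continuous function of $\x_I$ and a continuous function of $\x_{I^c}$.
\item $u^I$ is bounded by $C$, depends only on $(x_i)_{i\in S(u)}$, and equals $u$ when $\x_I=\mathbf 0$.
\item $u^I$ is $\gamma_{\ell+1}$-H\"older in $\x_I$ with constant $C$, uniformly in $\x_{I^c}$.
\end{itemize}
Note that $u^I$ does not depend on the box $Q$.

\begin{lemma}\label{lem:mixed}
Every node $u$ satisfies $|u|_{d+1}\le C$. If $I=[k_0]$ with $1\le k_0<d$, and $\lambda=r_{k_0}/r_{k_0+1}$, then $|u-u^I|_{d+1}\le C\lambda^{c_1}$. The constants and degrees do not depend on $f$ or $Q$.
\end{lemma}

\begin{proof}
Both claims are clear for coordinates. Let $u=g(U)$ have level $\ell$, and assume the claims for the components of $U$. Write $\beta=\beta_\ell$, $\gamma=\gamma_\ell$ and $S=S(u)$. For $k\in[d+1]$ let
\[
U_k(\x)=U(0,\dots,0,x_k,\dots,x_d),
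\]
and let $P_k$ be the Taylor polynomial of $g$ of degree $\lfloor\beta\rfloor$ at $U_k(\x)$. Then $u=P_1(U)$, and $P_{d+1}$ has bounded constant coefficients. Expand $\Phi_k=P_k-P_{k+1}$ around $U_k$:
\[
\Phi_k(z)=\sum_{|\alpha|<\beta}b_{k\alpha}(z-U_k)^\alpha,\qquad
b_{k\alpha}=\frac{\partial^\alpha g(U_k)-\partial^\alpha P_{k+1}(U_k)}{\alpha!}.
\]
The coefficient $b_{k\alpha}$ depends only on $(x_i)_{i\in S,\,i\ge k}$. Taylor's theorem for $\partial^\alpha g$, as in Whitney's compatibility conditions, gives
\[
\|b_{k\alpha}\|_Q\le C\|U_k-U_{k+1}\|_Q^{\beta-|\alpha|}\le Cr_k^{\gamma(\beta-|\alpha|)} .
\]
Let $w$ depend only on $(x_i)_{i\in S}$. By Lemma \ref{lem:rules}(ii) and \eqref{eq:budget},
\begin{equation}\label{eq:transfer}
|w|_k\le Ar_k^{\gamma|\alpha|}\quad\Longrightarrow\quad
|b_{k\alpha}w|_{d+1}\le CAr_k^{\gamma\beta}\prod_{i\in S}(r_i\vee r_k)^{-s}\le CA\pi_k,
\end{equation}
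where $\pi_k=\prod_{i\in S}\{r_k/(r_i\vee r_k)\}^s\le1$.

The induction hypothesis and Lemma \ref{lem:rules}(i) give $|U-U_k|_{d+1}\le C$. Also $\|U-U_k\|_Q\le Cr_k^\gamma$, and $\operatorname{osc}_i(U-U_k)\le Cr_i^\gamma$ for $i<k$. Lemma \ref{lem:rules}(iii) with $h=r_k$ yields
\begin{equation}\label{eq:incr}
|U-U_k|_k\le Cr_k^\gamma .
\end{equation}
By the product rule and \eqref{eq:transfer}, $|\Phi_k(U)|_{d+1}\le C\pi_k$. The product rule also gives $|P_{d+1}(U)|_{d+1}\le C$. Since $u=\sum_{k\le d}\Phi_k(U)+P_{d+1}(U)$, the first claim follows.

For the second claim we may assume $S\not\subset I$. Then $u^I=P_{k_0+1}(U^I)$, so
\begin{equation}\label{eq:three}
u-u^I=\sum_{k\le k_0}\Phi_k(U)+\sum_{k_0<k\le d}\big\{\Phi_k(U)-\Phi_k(U^I)\big\}+\big\{P_{d+1}(U)-P_{d+1}(U^I)\big\}.
\end{equation}
As $S$ contains an index above $k_0$, we have $\pi_k\le\lambda^s\le\lambda^{c_1}$ for $k\le k_0$. This bounds the first sum.

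Let $\Delta=U-U^I$. By the induction hypothesis, $|\Delta|_{d+1}\le C\lambda^{c_1}$. With the product rule, this bounds the last term of \eqref{eq:three}. Next, $\Delta$ vanishes at $\x_I=\mathbf 0$ and is $\gamma$-H\"older in $\x_I$. Thus $\|\Delta\|_Q\le Cr_{k_0}^\gamma$, and $\operatorname{osc}_i\Delta\le Cr_i^\gamma$ for every $i$; for $i>k_0$ this follows from the bound on $\|\Delta\|_Q$. For $k>k_0$, Lemma \ref{lem:rules}(iii) with $h=r_{k_0}$ gives $|\Delta|_k\le C\lambda^{c_1}r_k^\gamma$. Together with \eqref{eq:incr} and the product rule,
\[
\big|(U-U_k)^\alpha-(U-U_k-\Delta)^\alpha\big|_k\le C\lambda^{c_1}r_k^{\gamma|\alpha|}.
\]
Now \eqref{eq:transfer} bounds the second sum of \eqref{eq:three} by $C\lambda^{c_1}$.
\end{proof}

\subsection{Few boxes contribute}

For $\jj\in\{0,1,\dots\}^d$ write $|\jj|=j_1+\dots+j_d$.

\begin{lemma}\label{lem:count}
Let $a,c_1>0$ and $J\ge0$, and let $R\ge1$ be an integer. Suppose that a real array $(M_\jj)$ has the following properties.
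\begin{enumerate}
\item[(a)] $|M_\jj|\le2^{-a(J-|\jj|)_+}$ for all $\jj$.
\item[(b)] For every nonempty proper $I\subset[d]$ there is an array $M^I$, of rank at most $R$ as a matrix in $(\jj_I,\jj_{I^c})$, such that $|M_\jj-M_\jj^I|\le2^{-c_1G}$ whenever $G\ge1$ and $\min_{i\in I}j_i\ge\max_{i\notin I}j_i+G$.
\end{enumerate}
Then, for all integers $l\ge0$ and $L\ge1$,
\[
\#\{\jj:|\jj|=l,\ |M_\jj|>2^{-L}\}\le C\{L+(l-J)_+\}^C,
\]
where $C$ depends only on $a,c_1,R$ and $d$.
\end{lemma}

\begin{proof}
Call $\jj$ \emph{heavy} if it belongs to this set and $j_1\ge\dots\ge j_d$. The hypotheses are invariant under permutations of the coordinates, so it suffices to count heavy indices. Put $G=\lceil C_1\{L+(l-J)_+\}\rceil$, with $C_1\ge2$ to be chosen, and $\sigma_k(\jj)=j_1+\dots+j_k$. For $1\le k<d$ and an integer $y$, say that $\jj$ has a \emph{gap at} $(k,y)$ if $j_{k+1}\le y$ and $j_k\ge y+G$.

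\emph{Step 1: on the heavy indices with a gap at a given $(k,y)$, the sum $\sigma_k$ takes at most $RG$ values.} Otherwise there are such indices $\jj^0,\dots,\jj^R$ with $\sigma_k(\jj^{v+1})\ge\sigma_k(\jj^v)+G$ for $0\le v<R$. Let $I=[k]$, and form the matrix
\[
A_{vv'}=M_{(\jj^v_I,\ \jj^{v'}_{I^c})},\qquad 0\le v,v'\le R .
\]
Its entries are at most $1$ in absolute value, and its diagonal entries exceed $2^{-L}$ in absolute value. For $v<v'$, the coordinates of the mixed index sum to at most $l-G\le J-G/2$, so $|A_{vv'}|\le2^{-aG/2}$. Thus $A$ is entrywise within $2^{-aG/2}$ of a triangular matrix whose determinant exceeds $2^{-L(R+1)}$ in absolute value.

Every mixed index is at least $y+G$ on $I$ and at most $y$ off $I$. By (b), $A$ is also entrywise within $2^{-c_1G}$ of a singular matrix. The determinant is Lipschitz on bounded sets, so
\[
2^{-L(R+1)}\le C_R\,(2^{-aG/2}+2^{-c_1G}).
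\]
Since $G\ge C_1L$ and $L\ge1$, this is false for $C_1$ large enough in terms of $a,c_1$ and $R$.

\emph{Step 2: if $0\le k'<k''\le d$ and the values of $\sigma_{k'}$ and $\sigma_{k''}$ are prescribed, the heavy indices produce at most $CG^C$ strings $(j_{k'+1},\dots,j_{k''})$.} We use induction on $k''-k'$. A string of length one is determined. For a longer string, the mean $\bar\jmath$ of its entries is prescribed. The intervals $[j_{k+1},j_k]$, $k'<k<k''$, are adjacent, and their union contains $\bar\jmath$.

If all these intervals are shorter than $G$, then every entry is within $dG$ of $\bar\jmath$. There are at most $(2dG+1)^d$ such strings. Otherwise, among the intervals of length at least $G$, the one nearest to $\bar\jmath$ is within distance $dG$ of it. So $\jj$ has a gap at some $(k,y)$ with $k'<k<k''$ and $|y-\bar\jmath|\le(d+1)G$. There are at most $CG$ such pairs, and by Step 1 each allows at most $RG$ values of $\sigma_k$. For each value, apply the induction hypothesis to $(k',k)$ and to $(k,k'')$, and multiply the two bounds. The induction has at most $d$ stages, so the result is polynomial in $G$.

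The lemma is the case $k'=0$, $k''=d$, in which $\sigma_0=0$ and $\sigma_d=l$.
\end{proof}

\subsection{Proof of the inequality}

Let $F=f-g\ne0$. For $\x^0\in[0,1]^d$, choose signs so that $x_i\mapsto x_i^0\pm x_i/2$ maps $[0,1]$ into itself. This substitution maps $\G$ into $\G$ and multiplies $\|F\|_p$ by at most $2^{d/p}$. So it suffices to bound $|F(\mathbf 0)|$.

Let $\nu$ be a degree for which Lemma \ref{lem:mixed} holds. Choose a bounded function $\phi$, supported in $[0,1/2]$, with $\int\phi P=P(0)$ for all polynomials $P$ of degree at most $\nu$. Put $\phi_j(y)=2^j\phi(2^jy)$, $\chi_0=\phi_0$, and $\chi_j=\phi_j-\phi_{j-1}$ for $j\ge1$. Then $\chi_j$ is supported in $[0,2^{-j}]$ and $|\chi_j|\le C2^j$. For $j\ge1$ it annihilates polynomials of degree at most $\nu$. With $\chi_\jj(\x)=\prod_i\chi_{j_i}(x_i)$, continuity of $F$ gives
\begin{equation}\label{eq:expand}
F(\mathbf 0)=\lim_{k\to\infty}\sum_{\jj\in\{0,\dots,k\}^d}\langle F,\chi_\jj\rangle .
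\end{equation}

Given $\jj$, relabel the coordinates so that $j_1\ge\dots\ge j_d$, and take $r_i=2^{-j_i}$. For continuous $w$,
\begin{equation}\label{eq:coef}
|\langle w,\chi_\jj\rangle|\le C2^{|\jj|/p}\|w\|_p,\qquad
|\langle w,\chi_\jj\rangle|\le C2^{-s|\jj|}|w|_{d+1,\nu}.
\end{equation}
The first bound is H\"older's inequality. For the second, a term $w_T$ contributes only if $T\supset\{i:j_i\ge1\}$, and the weight of such a $T$ is $2^{s|\jj|}$.

Put $a=s+1/p$, and define $J\ge0$ by $\|F\|_p=2^{-aJ}$. For a large constant $C_0$, let
\[
M_\jj=C_0^{-1}2^{s|\jj|}\langle F,\chi_\jj\rangle,\qquad
M_\jj^I=C_0^{-1}2^{s|\jj|}\langle f^I-g^I,\chi_\jj\rangle .
\]
The array $M^I$ has bounded rank, since $f^I-g^I$ is a sum of boundedly many products and $2^{s|\jj|}\chi_\jj$ factorizes. By \eqref{eq:coef} and Lemma \ref{lem:mixed}, both hypotheses of Lemma \ref{lem:count} hold. Group the indices according to $2^{-L}<|M_\jj|\le2^{1-L}$. Then
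\[
\sum_{|\jj|=l}|M_\jj|\le C\sum_{L>a(J-l)_+}2^{-L}\{L+(l-J)_+\}^C\le C(1+|l-J|)^C2^{-a(J-l)_+}.
\]
Since $a>s>0$, \eqref{eq:expand} yields
\[
|F(\mathbf 0)|\le C\sum_{l\ge0}2^{-sl}(1+|l-J|)^C2^{-a(J-l)_+}\le C2^{-sJ}=C\|F\|_p^{s/a}.
\]
Finally, $s/a=p/(p+\kappa)$.

\subsection{Sharpness}\label{sec:spike}

Let $\ell$ attain the maximum in \eqref{eq:kappa}. Choose a wiring with a node $u=g(U)$ of level $\ell$ for which $S=S(u)$ has $D_\ell$ elements. Write $\bar z$ for the mean of the coordinates of $z$. Let every component of a layer $k<\ell$ be $z\mapsto\bar z^{\,\beta_k\wedge1}$. By induction on the layers,
\[
c|\x_S|_\infty^{\gamma_\ell}\le\bar U(\x)\le|\x_S|_\infty^{\gamma_\ell}.
\]
Take $g(z)=(H^{1/\beta_\ell}-\bar z)_+^{\beta_\ell}$, pass $u$ to the output by coordinate projections, and set the remaining components to zero. All components take values in $[0,1]$, and their H\"older norms are bounded uniformly in $H$. So the resulting function $f_H$ lies in $\G$ when $K$ is large.

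We have $0\le f_H\le H=f_H(\mathbf 0)$. With $h=H^{1/(\gamma_\ell\beta_\ell)}$, the function $f_H$ vanishes unless $|\x_S|_\infty\le Ch$, and $f_H\ge cH$ if $|\x_S|_\infty\le ch$. Since $h^{D_\ell}=H^\kappa$, we obtain $\|f_H\|_p^p\asymp H^{p+\kappa}$. This completes the proof of Theorem \ref{thm:ineq}. \qed

\medskip
The interval $[0,y]$ contains at most $my$ of the points $1/m,\dots,1$. Hence, under either design,
\begin{equation}\label{eq:spike}
\int f_H\,d\mu\le CH^{1+\kappa},\qquad \|f_H\|_2^2\ge cH^{2+\kappa}.
\end{equation}

\section{Upper bounds in Theorems \ref{thm:I} and \ref{thm:G}}

\subsection{Preliminaries}

\begin{lemma}\label{lem:net}
For every $\zeta\in(0,1]$ there is a set $\F_\zeta$ satisfying \eqref{eq:net}.
\end{lemma}

\begin{proof}
By \cite{KT}, for $y\in(0,1]$ every subset of $\mathcal C_t^\beta(K)$ contains a $y$-net of itself in the supremum norm, with logarithmic cardinality at most $Cy^{-t/\beta}$. Changing the components of $g_\ell$ by at most $y$ changes the composition by at most $Cy^{\beta_\ell^*/\beta_\ell}$. Take $y=c\zeta^{\beta_\ell/\beta_\ell^*}$ in layer $\ell$. As there are finitely many wirings, we obtain a $\zeta/2$-net inside $\G$ with logarithmic cardinality at most $C\sum_\ell\zeta^{-t_\ell/\beta_\ell^*}\le C\zeta^{-2/\theta}$. ReLU networks are dense in the continuous functions on the cube. Replace each member of the net by a network within $\zeta/2$ of it, followed by the map $z\mapsto z_+-(z-1)_+$.
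\end{proof}

Put $\vartheta=2/(\kappa+2)$. For $f,g\in\F_\zeta$ we have $\zeta\le a(f,g)\le2$. Theorem \ref{thm:ineq} and \eqref{eq:net} give
\begin{equation}\label{eq:sup}
\|f-g\|_\infty\le2\zeta+C(\|f-g\|_2+2\zeta)^\vartheta\le Ba(f,g)^\vartheta
\end{equation}
for $B$ large enough. We also take $B\ge\max(32/c_0^2,\ 2+2/\kappa)$. Since $2/(2-\vartheta)=(\kappa+2)/(\kappa+1)$, Young's inequality gives, for every fixed $c'>0$,
\begin{equation}\label{eq:young}
\delta a^\vartheta\le c'a^2+C_{c'}\,\delta^{(\kappa+2)/(\kappa+1)}\qquad(a,\delta\ge0).
\end{equation}

Let $\|\cdot\|_\mu$ be the $L_2(\mu)$ norm. Let $\Lambda_i(f,g)$ be the difference $L_i(f)-L_i(g)$ computed from the clean data, and put $\bar\Lambda=n^{-1}\sum_i\Lambda_i$ and $\cE(f)=\E\bar\Lambda(f,f_0)$. These differences are bounded because $\rho$ is Lipschitz, and $\E\bar\Lambda(f,g)=\cE(f)-\cE(g)$. From the identity
\begin{equation}\label{eq:int}
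\rho(y-f(\x))-\rho(y-g(\x))=\int_{f(\x)}^{g(\x)}\psi(y-z)\,dz
\end{equation}
and (A3), every $[0,1]$-valued $f$ satisfies
\begin{equation}\label{eq:curv}
\frac{c_0}2\|f-f_0\|_\mu^2\le\cE(f)\le\frac1{2c_0}\|f-f_0\|_\mu^2 .
\end{equation}
Fix $f^*\in\F_\zeta$ with $\|f^*-f_0\|_\infty\le\zeta$, so that $\cE(f^*)\le C\zeta^2$.

As in \cite{YYZ,Li}, we separate the variation between subjects from the variation within them. Let $\mathcal Z$ be the $\sigma$-field generated by $Z_1,\dots,Z_n$ under (I), and by all clean data under (G).

\begin{lemma}\label{lem:W}
There is a random variable $W\ge0$ with $\E W^2\le4/n$ such that, almost surely,
\[
\big|\E\{\bar\Lambda(f,g)\mid\mathcal Z\}-\cE(f)+\cE(g)\big|\le W\|f-g\|_\mu\qquad\text{for all }f,g\in\F_\zeta .
\]
\end{lemma}

\begin{proof}
Put $Y_i(\x)=f_0(\x)+e(\x,Z_i,V_{i1})$ under (I), and $Y_i(\X_j)=Y_{ij}$ under (G). Let
\[
w(\x)=\sup_z\Big|\frac1n\sum_{i=1}^n\psi(Y_i(\x)-z)-\E\psi(Y_1(\x)-z)\Big| .
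\]
The function $\psi$ is nondecreasing and right-continuous, with total variation at most $2$. So $w(\x)$ is at most twice the Kolmogorov distance between the empirical and true laws of the i.i.d.\ variables $Y_i(\x)$. That distance exceeds $y$ with probability at most $2\exp(-2ny^2)$ \cite{Massart}. Hence $\E w(\x)^2\le4/n$. By \eqref{eq:int}, the left side in the lemma is at most $\int|f-g|\,\E(w\mid\mathcal Z)\,d\mu$. Take $W=\|\E(w\mid\mathcal Z)\|_\mu$, and apply the Cauchy--Schwarz and Jensen inequalities.
\end{proof}

\subsection{The independent design}

Fix $f,g\in\F_\zeta$ and $y>0$. Write
\[
F=f-g,\qquad a=a(f,g),\qquad b=Ba^\vartheta,\qquad \tau=\tau(f,g)=B^2a+Bb/N,\qquad \delta=\eta+\eps/N .
\]

\emph{Contamination.} A replaced subject changes its clipped difference by at most $2\tau$. By \eqref{eq:sup}, a replaced pair changes the difference of its subject by at most $2b/N$, and clipping is $1$-Lipschitz. Therefore, for every adversary,
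\begin{equation}\label{eq:cont}
\Big|\Gamma(f,g)-\frac1n\sum_i[\Lambda_i(f,g)]_\tau\Big|\le2\eps\tau+2\eta b\le C(\eps a+\delta a^\vartheta).
\end{equation}

\emph{Clipping.} Let $A_i=N^{-1}\sum_j|F(\X_{ij})|$. Since $|\Lambda_i|\le A_i$, we have $|[\Lambda_i]_\tau-\Lambda_i|\le(A_i-\tau)_+$. The variable $\xi=|F(\X_{ij})|/b$ lies in $[0,1]$, with $\E\xi\le a/(c_0b)$ and $\E\xi^2\le a^2/(c_0b^2)$. Put $\lambda=\ln(b/a)$, which is at least $1$ because $b/a\ge B/2$. Then
\[
\E\exp(\lambda\xi)\le1+\lambda\E\xi+\exp(\lambda)\,\E\xi^2\le\exp\{2\lambda a/(c_0b)\}.
\]
Let $\omega=2+2/\kappa$. Our choice of $B$ gives $\tau\ge2a/c_0+\omega b/N$. By independence of the design points,
\[
\E\exp\{N(A_i-\tau)_+/b\}\le1+\E\exp\{\lambda N(A_i-\tau)/b\}\le1+\exp(-\lambda\omega)=1+(a/b)^\omega .
\]
Also $b(a/b)^\omega=B^{1-\omega}a^2\le a^2/B$, since $\vartheta+\omega(1-\vartheta)=2$. The $A_i$ are independent, so Markov's inequality gives, with probability at least $1-\exp(-y)$,
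\begin{equation}\label{eq:clip}
\frac1n\sum_i(A_i-\tau)_+\le\frac bN\Big(\frac ab\Big)^\omega+\frac{by}{nN}\le\frac{a^2}B+\frac{Cy}{nN}.
\end{equation}

\emph{Variation within subjects.} Given $\mathcal Z$, the statistic $\bar\Lambda(f,g)$ is an average of $nN$ independent terms. Each is bounded by $1$ and has second moment at most $a^2/c_0$. By Bernstein's inequality, with probability at least $1-2\exp(-y)$,
\begin{equation}\label{eq:bern}
\big|\bar\Lambda(f,g)-\E\{\bar\Lambda(f,g)\mid\mathcal Z\}\big|\le Ca\sqrt{\frac y{nN}}+\frac{Cy}{nN}.
\end{equation}

\emph{Conclusion.} Take $y=2\ln|\F_\zeta|+z$ with $z>0$. By \eqref{eq:net} and the choice of $\zeta$, we have $y/(nN)\le C\zeta^2+z/(nN)$. With probability at least $1-3\exp(-z)$, the bounds \eqref{eq:clip} and \eqref{eq:bern} hold for all pairs at once. Put
\[
\Omega=W^2+\zeta^2+\eps^2+\delta^{(\kappa+2)/(\kappa+1)}+\frac z{nN}.
\]
Combine \eqref{eq:cont}--\eqref{eq:bern} with Lemma \ref{lem:W}. Apply \eqref{eq:young} to $\delta a^\vartheta$, and the inequality $av\le c'a^2+v^2/(4c')$ to the terms linear in $a$. On the same event, for all $f,g\in\F_\zeta$,
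\[
|\Gamma(f,g)-\cE(f)+\cE(g)|\le\frac{2a^2}B+C\Omega
\le\frac8B\big(\|f-f_0\|_2^2+\|g-f_0\|_2^2\big)+C\Omega
\le\frac{\cE(f)+\cE(g)}2+C\Omega .
\]
The last step uses $\cE(f)\ge c_0^2\|f-f_0\|_2^2/2$ and $B\ge32/c_0^2$. By the definition of $\widehat f_I$,
\[
\tfrac12\cE(\widehat f_I)-\tfrac32\cE(f^*)-C\Omega\le\Gamma(\widehat f_I,f^*)\le\max_{g\in\F_\zeta}\Gamma(f^*,g)\le\tfrac32\cE(f^*)+C\Omega .
\]
Thus $\|\widehat f_I-f_0\|_2^2\le C\Omega$ with probability at least $1-3\exp(-z)$. Integrating over $z$ and using $\E W^2\le4/n$ proves the upper bound of Theorem \ref{thm:I}. \qed

\subsection{The common grid}

We first show that
\begin{equation}\label{eq:sampling}
\|f-g\|_2\lesssim\|f-g\|_\mu+\zeta+m^{-\beta_\circ}\qquad(f,g\in\F_\zeta).
\end{equation}
Note that $\beta_\circ=\min_\ell\gamma_\ell\beta_\ell$. Indeed, both sides equal $\min_\ell\beta_\ell$ if all $\beta_\ell\ge1$, and both equal $\prod_\ell(\beta_\ell\wedge1)$ otherwise.

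On a box with sides at most $h\le1$, a node $u=g(U)$ of level $\ell$ differs by at most $Ch^{\gamma_\ell\beta_\ell}$ from $P(U)$, where $P$ is the Taylor polynomial of $g$ at a value of $U$ on the box. The polynomial $P$ is Lipschitz on bounded sets. By induction on the level, every member of $\G$ is within $Ch^{\beta_\circ}$, on the box, of a polynomial of degree less than some constant $k$.

If $m<k$, then \eqref{eq:sampling} is trivial. Otherwise split $(0,1]$ into intervals $(i/m,i'/m]$ with $k\le i'-i<2k$, and split the cube into products of these. After rescaling there are finitely many box shapes, and in each the grid points determine a polynomial of degree less than $k$. By equivalence of norms, such a polynomial $P$ satisfies $\int_QP^2\,d\x\le C\int_QP^2\,d\mu$ on every box $Q$. Approximating $f-g$ on each box and summing gives \eqref{eq:sampling}.

Now let $F=\widehat f_G-f^*$ and $a=\|F\|_2+\zeta$. The locations are not altered, so contamination changes the pooled loss difference by at most $2\eps\|F\|_\mu+2\eta\|F\|_\infty$. By \eqref{eq:fG} and Lemma \ref{lem:W},
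\[
\cE(\widehat f_G)-\cE(f^*)\le(W+2\eps)\|F\|_\mu+2\eta\|F\|_\infty .
\]
With \eqref{eq:curv} and \eqref{eq:sup}, this gives $\|F\|_\mu^2\lesssim\zeta^2+W^2+\eps^2+\eta a^\vartheta$. By \eqref{eq:sampling},
\[
a^2\lesssim\zeta^2+m^{-2\beta_\circ}+W^2+\eps^2+\eta a^\vartheta .
\]
Absorb the last term by \eqref{eq:young}, use $\|\widehat f_G-f_0\|_2\le a$, and take expectations. This proves the upper bound of Theorem \ref{thm:G}. \qed

\section{Lower bounds and proof of Proposition \ref{prop:adapt}}

It suffices to obtain each term separately. Under (I) we take $\mu$ uniform. All errors below have marginal law $N(v_0,1)$, so (A3) holds.

We use the two-point argument of robust estimation (see \cite{CGR}) in coupling form. Suppose that the observed data under $f_0=0$ and the clean data under $f_0=f$ can be coupled to coincide with probability at least $1/2$. Since $\|\widetilde f\|_2^2+\|\widetilde f-f\|_2^2\ge\|f\|_2^2/2$, every estimator satisfies
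\begin{equation}\label{eq:two}
\E_0\|\widetilde f\|_2^2+\E_f\|\widetilde f-f\|_2^2\ge\|f\|_2^2/4 .
\end{equation}
Recall that two normal laws with identity covariance are at total variation distance at most the Euclidean distance between their means.

\emph{The term $(\eta+\eps/N)^{(\kappa+2)/(\kappa+1)}$.} Take i.i.d.\ errors and let $\delta'=\max(\eta,\eps/N)>0$. Couple the clean samples under $0$ and $f_H$ so that they share the design and, given the design, the $(i,j)$ responses differ with probability at most $f_H(\X_{ij})$. By \eqref{eq:spike}, the expected number of differing responses is at most $CnNH^{1+\kappa}$. Take $H=c\delta'^{1/(1+\kappa)}$ with $c$ small. By Markov's inequality, with probability at least $1/2$ no more than $nN\delta'=\max(\eta nN,\eps n)$ responses differ.

Under $f_0=0$, the adversary draws the second sample from its conditional law given the first, and substitutes it whenever this event occurs. The substitution is allowed: it uses either the cellwise budget or at most $\eps n$ subjects. Now \eqref{eq:two} and \eqref{eq:spike} give the lower bound $c\delta'^{(\kappa+2)/(\kappa+1)}$ under both designs. This also proves Proposition \ref{prop:adapt}.

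\emph{The terms $1/n$ and $\eps^2$.} Take $e(\x,Z_i,V_{ij})=Z_i\sim N(v_0,1)$, and compare the constant functions $0$ and $H$. Given the design, the data are determined by the $n$ values $f_0+Z_i$. If $H=1/(2\sqrt n)$, the two samples can be coupled to coincide with probability at least $1/2$, without any contamination. If $H=\eps/2$, couple them subject by subject. The expected number of differing subjects is at most $\eps n/2$, so with probability at least $1/2$ the adversary can replace all of them. In both cases apply \eqref{eq:two}.

\emph{The terms $(nN)^{-\theta/(\theta+1)}$ and $N^{-2\beta_\circ/d}$.} Take i.i.d.\ errors and no contamination. We use the construction of \cite[Theorem 3]{SH}. Fix $\ell$, a smooth function $\varphi\not\equiv0$ with values in $[0,1]$ and compact support in $(0,1)^{t_\ell}$, and $h$ with $1/h$ an integer. By (A1), coordinate projections can carry $x_1,\dots,x_{t_\ell}$ to layer $\ell$. In that layer, use the sum of the bumps $h^{\beta_\ell}\varphi((\cdot-z)/h)$ over any subset of the points $z\in\{0,h,\dots,1-h\}^{t_\ell}$. In each layer $k>\ell$, raise the result to the power $\beta_k\wedge1$. For large $K$ this gives a hypercube in $\G$, generated by $h^{-t_\ell}$ disjointly supported bumps, each with squared norm of order $h^{2\beta_\ell^*+t_\ell}$.

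Under (I), neighboring vertices have Kullback--Leibler divergence of order $nNh^{2\beta_\ell^*+t_\ell}$. Choose $h\asymp(nN)^{-1/(2\beta_\ell^*+t_\ell)}$ so that it is at most $1$. Assouad's lemma \cite[Theorem 2.12]{Tsy} then bounds the risk below by a constant times the number of bumps times their squared norm, that is, by $ch^{2\beta_\ell^*}$. Maximizing over $\ell$ gives $c(nN)^{-\theta/(\theta+1)}$.

Under (G), take $h=1/m$ and use all the bumps. The resulting function vanishes on the grid and has squared norm of order $m^{-2\beta_\ell^*}$. Maximizing over $\ell$ in \eqref{eq:two} gives $cN^{-2\beta_\circ/d}$. This completes the proofs of Theorems \ref{thm:I} and \ref{thm:G}. \qed

\end{document}
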